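# Nominal Schedules for Periodic Segmented Self-Suspending Tasks: Constant Speedup Is NP-Hard, and Poly-Log-Log Speedup Is Achievable in Time Polynomial in the Hyperperiod

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timing anomalies of periodic segmented self-suspending tasks can be made harmless once a feasible *nominal schedule* of one hyperperiod is known. We study how well such a schedule can be constructed. We consider one preemptive processor and synchronous periodic tasks with constrained deadlines and integer parameters. A faster processor shortens execution but not suspension.

First, for every constant $s$, it is NP-hard to distinguish task sets that are feasible at speed 1 from task sets that are infeasible at speed $s$. This holds even if all tasks share one period and all numbers are written in unary. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log\log n)})$, no algorithm running in time polynomial in the hyperperiod $T$ has speedup factor $o(\log\log T/\log\log\log T)$.

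Second, we give a randomized algorithm with speedup factor $O((\log\log T)^2)$ and expected running time polynomial in $T$ and the input size, for any number of segments. It yields segment priorities under which all deadlines are met whenever execution times, suspension times and release jitters respect their bounds.

## I. Introduction

Real-time tasks suspend themselves when they wait for an accelerator, a device or a remote resource [2]. In the segmented model, a job is a fixed chain of computation segments separated by suspensions. Such jobs are subject to timing anomalies: a job that executes or suspends for less than its bound can make another job late.

Lin et al. [1] remove this difficulty for periodic tasks on one processor. They first build a nominal schedule offline, with every parameter at its worst-case value. A run-time treatment then ensures that no segment finishes later than it does in that schedule. The second step loses nothing, so the quality of the method depends entirely on the first. For the first step they use heuristics such as earliest-deadline-first (EDF) and rate-monotonic (RM) scheduling, which they evaluate experimentally.

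In this work, we ask how good the first step can be. We measure quality by the speedup factor, that is, the processor speed an algorithm needs to schedule every task set that is feasible at speed 1. Since a nominal schedule covers a whole hyperperiod $T$, we allow running time polynomial in $T$.

Without suspension, EDF has factor 1. With one suspension per job, small constant factors are known [5], [6], [7]. With $M$ segments per job, the guarantee of [8] grows with $M$. To the best of our knowledge, it was not known whether a constant factor is possible in general.

**Contributions:** For synchronous periodic tasks with constrained deadlines and integer parameters, and with suspensions unaffected by the speedup, we prove the following.

- **No constant factor is achievable unless P = NP** (Section IV). This holds even for tasks with one common period and no jitter. With at most $M$ segments per task, a factor $\Omega(\log\log M/\log\log\log M)$ is NP-hard. Under the stronger assumption stated in the abstract, the factor cannot be $o(\log\log T/\log\log\log T)$.
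- **The factor $O((\log\log T)^2)$ is achievable** by a randomized algorithm in expected time polynomial in $T$ and the input size (Section V). The lower bound is therefore tight up to roughly a square.
- **The guarantee carries over to run time** through the priority treatment of [1] (Section VI).

## II. System Model and Background

### A. Self-Suspending Tasks

A task $\tau$ has an execution pattern $(C_\tau^0,S_\tau^0,C_\tau^1,\dots,C_\tau^{M_\tau-1})$. The $C_\tau^j>0$ are worst-case execution times (WCETs) of segments, and the $S_\tau^j$ are maximum suspension times. A task also has a maximum release jitter, a period, and a relative deadline that is at most the period.

All parameters are integers, and the first period of every task begins at time 0. The hyperperiod $T$ is the least common multiple of the periods. It suffices to schedule the jobs of $[0,T)$. A task set is *frame-based* if all periods and deadlines equal $T$.

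### B. Nominal Schedules and Speedup

**Definition 1.** A *nominal schedule at speed $s$* is a preemptive uniprocessor schedule, possibly with inserted idle time, with three properties:

1. A segment with WCET $C$ executes for $C/s$ time units after its release.
2. The first segment of a job is released after the maximum jitter.
3. Every later segment is released when its predecessor has finished and the maximum suspension time has elapsed.

The schedule is *feasible* if it meets all deadlines. A task set that has such a schedule is *$s$-feasible*. An algorithm has *speedup factor $s$* if it returns a feasible nominal schedule at speed $s$ for every 1-feasible task set.

The *segment priority modification* of [1] gives higher priority to segments that finish earlier in the nominal schedule. Its correctness is proved there for nominal schedules generated by segment priorities. The usual busy-interval argument covers all schedules of Definition 1.

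**Lemma 2 (cf. [1]).** Let $\mathcal S$ be a nominal schedule at speed $s$. Run the jobs at speed $s$ under work-conserving preemptive scheduling, with priorities ordered by the finishing times in $\mathcal S$. If all execution times, suspension times and jitters respect their bounds, no segment finishes later than in $\mathcal S$.

*Proof.* Write $r_\omega$ and $f_\omega$ for the release and finishing time of a segment $\omega$ in $\mathcal S$. Suppose that $\gamma$ is the highest-priority segment that finishes late. Call $\omega$ urgent if $f_\omega\le f_\gamma$. Every urgent $\omega$ is actually released by time $r_\omega$, because its predecessor, if any, is not late.

Let $[t,f_\gamma)$ be the maximal interval throughout which some urgent segment is pending. The urgent segments pending in it are actually released at or after $t$, so they have $r_\omega\ge t$. Thus $\mathcal S$ completes all of them within $[t,f_\gamma]$. The actual schedule works on them throughout this interval without completing them, a contradiction. ∎

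## III. Speedup Factors and Earlier Work

Earlier results fall into three groups.

- *Exact problems.* Scheduling segmented self-suspending tasks is strongly NP-hard [3], and their fixed-priority analysis is strongly coNP-hard [4]. These results do not exclude a constant speedup factor.
- *Speedup guarantees.* With one suspension per job, factor 3 is known for sporadic tasks [5], [6], and factor 2 for frame-based tasks [7]. Huang and Chen [8] obtain factor $M^2$ for sporadic tasks with $M$ segments. Recent work optimizes segment deadlines with linear-programming heuristics [9].
- *Long hyperperiods.* Bonifaci et al. [10] exclude pseudo-polynomial tests with constant speedup for asynchronous periodic tasks without suspension, unless P = NP. That hardness comes from the length of the hyperperiod, since EDF solves those instances in time polynomial in $T$. Our lower bound holds with a single job per task.

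It matters that suspensions keep their length. If they were shortened as well, any work-conserving schedule would have factor 2 for frame-based tasks (cf. [7]).

Our proofs build on several known ideas. Encoding labelings by collisions is familiar from vector scheduling and congestion minimization [14], [15]. Jobs at many time scales appear in the reductions of [15], [16]. In our problem a job can avoid a collision by waiting, and a faster processor gives it time to do so. The new part of the reduction is a mechanism that prevents this at any fixed speed.

The algorithm starts from randomized rounding of a flow [11], which by itself gives factor $O(\log T/\log\log T)$. Its second step uses the hierarchical random delays of Leighton, Maggs and Rao [12]. Feige and Scheideler [13] developed that method into a doubly logarithmic bound for preemptive acyclic job shops. Our third step adapts the exponential-moment bound of John and Nirenberg [17]. The main new ingredient is the first step, which confines the random delays to a small part of the work everywhere on the time line.

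## IV. Hardness of Constant Speedup

In the reduction, a task chooses a label by the amount of time it waits. Inconsistent labels make many long segments collide. To discourage other waiting times, each task also has many short segments, called probes. A task that deviates from its permitted waiting times must execute probes in certain short intervals.

One instance of this penalty is far too weak for a fast processor. We therefore repeat the construction at many time scales. Tasks of different scales never meet if they keep to their permitted waiting times, but their penalties all fall into the same intervals. Parameters introduced in this section are local to it.

### A. Labelings and Clashes

We use the standard hardness of Label Cover.

**Theorem 3 ([18], [19], [20]).** For every integer $k\ge2$, a 3SAT formula $\phi$ of size $n$ can be transformed in time $n^{O(\log k)}$ into a bipartite graph $(U,V,E)$ with label sets $\Sigma_w$ and maps $\pi_{uv}:\Sigma_u\to\Sigma_v$ for $uv\in E$. All vertices of $U$ have the same degree, and all degrees and label sets have size $k^{O(1)}$. If $\phi$ is satisfiable, some labeling $\sigma$ satisfies $\pi_{uv}(\sigma(u))=\sigma(v)$ on every edge. Otherwise, every labeling satisfies less than a fraction $1/(2k)$ of the edges.

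Fix an integer speed $s\ge1$ and let $k=8s$. By greedy coloring, we rename labels so that $\Sigma_u\subseteq\{1,\dots,Q\}$ for $u\in U$, where $Q=k^{O(1)}$, and so that vertices of $U$ with a common neighbor have disjoint label sets.

A *clash* consists of a vertex $v\in V$ and pairs $(u_1,a_1),\dots,(u_k,a_k)$. Here the $u_i$ are distinct neighbors of $v$, $a_i\in\Sigma_{u_i}$, and the values $\pi_{u_iv}(a_i)$ are pairwise distinct. Every $u$ occurs in at most $m_0=k^{O(k)}$ clashes, so there are at most $|U|m_0/k$ clashes. A partial labeling *realizes* the clash if it gives $u_i$ the label $a_i$ for all $i$.

**Observation 4.** If $\phi$ is unsatisfiable, every labeling of at least half of $U$ realizes a clash.

Indeed, otherwise every $v$ receives fewer than $k$ distinct values from its labeled neighbors. Giving each $v$ its most frequent value would satisfy at least a fraction $1/(2k)$ of the edges.

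### B. The Task Set

Let
$$R=4Q,\qquad m=Rm_0,\qquad H=8km_0,\qquad L=2^{Q+4}m,\qquad A=3L,$$
$$Z=A^{H+1},\qquad N=A^{H+2},\qquad p=kN.$$
For each *scale* $h\in\{1,\dots,H\}$ and each label $a$, let
$$b_h=A^hp,\qquad \delta_h(a)=2^{a+2}\,m\,b_h .$$
The values $\delta_h(a)$ are the permitted waiting times. They are at most $Lb_h/4$, and any two of one scale differ by at least $8mb_h$.

There is one task $(u,h,c)$ for every $u\in U$, every scale $h$ and every $c\in\{1,\dots,N\}$. The tasks with the same $(h,c)$ form a *copy*. Let $\nu=|U|HN$ be the number of tasks.

The time line consists of $R$ *rounds*, and every round has one *stage* for each clash. A stage consists of the following points in time, called *sites*, in this order:

1. a group of $Z$ check sites;
2. one work site for each copy;
3. a second group of $Z$ check sites.

The sites are placed at $X,2X,3X,\dots$, where $X=4Ab_H$. The common period and deadline $D$ lies $X$ after the last site.

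We specify task $(u,h,c)$ by a *template*, which is a set of disjoint intervals. Their lengths are the WCETs, and the gaps between them are the suspension times. The first interval is $[0,1/\nu]$. The last has length $1/\nu$ and ends at $D-Lb_h/2$. For every stage whose clash has an $i$-th pair $(u,a_i)$, the template also contains the following intervals.

- A *main segment* of length $b_h$ starts at $x-\delta_h(a_i)$, where $x$ is the work site of copy $(h,c)$ in that stage.
- Every check site $x$ of the stage has a *comb* of unit-length *probes*. Let $z=(i-1)N+c-1$, so $0\le z<p$. A probe starts at $x-jp+z$ for every integer $j$ with
$$|jp|\le Lb_h\qquad\text{and}\qquad |jp-\delta_h(a)|\ge b_h\ \text{ for all }a\in\Sigma_u. \tag{1}$$

The $Z$ combs of a task at one group of check sites form a *check*. A comb has at most $A^{h+1}\le p$ probes, so a check has total WCET at most $ZA^{h+1}\le b_h$. A task takes part in at most $m$ stages. Hence its total WCET is at most $4mb_h$, and it has at most $A^{2H+3}$ segments.

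### C. Analysis

The *delay* of the start or the end of a segment is its time in the schedule minus its time in the template.

**Lemma 5.** If $\phi$ is satisfiable, the task set is 1-feasible.

*Proof.* Let $\sigma$ satisfy all edges. Execute all first segments in $[0,1]$ and all last segments in $[D-1,D]$. Execute every other segment of $(u,h,c)$ without preemption and with delay $\delta_h(\sigma(u))$. Delays do not decrease along a task, so all suspensions are respected. Segments at different sites are far apart, so it remains to exclude overlaps at a single site.

At a check site $x$, a probe starts at $x+(\delta_h(\sigma(u))-jp)+z$. The term in parentheses is a multiple of $p$. By (1), its absolute value lies in $[b_h,2Lb_h]$, and $2Lb_h<Ab_h$. The integer start time therefore determines $z$ and $h$, and hence the task. Thus probes do not overlap.

At a work site, the main segments have length $b_h$, and their start times differ by multiples of $b_h$. If those of $u_i$ and $u_j$ coincide for $i\ne j$, then
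$$2^{\sigma(u_i)}+2^{a_j}=2^{\sigma(u_j)}+2^{a_i}.$$
The label sets of $u_i$ and $u_j$ are disjoint, so this forces $\sigma(u_i)=a_i$ and $\sigma(u_j)=a_j$. Then $a_i$ and $a_j$ both map to $\sigma(v)$, contrary to the definition of a clash. ∎

Now fix a feasible nominal schedule at speed $s$, and consider a task $(u,h,c)$. For the start or end $e$ of one of its segments, let $d(e)$ be the delay. Let $w(e)$ be the total WCET that the task has completed by $e$. Then $y(e)=d(e)+w(e)$ equals the time of $e$ minus the suspension times preceding $e$. Consequently,
$$y\text{ is nondecreasing},\qquad 0\le y(e)\le Lb_h,\qquad |d(e)|\le Lb_h . \tag{2}$$
The upper bound holds because the last value of $y$ is at most $Lb_h/2+4mb_h$. In particular, the delay can decrease between two events by at most the WCET completed between them.

A check *passes with label* $a\in\Sigma_u$ if one of its probes starts with a delay $d$ such that $|d-\delta_h(a)|<2b_h$. We fix one such label for each passing check. All other checks *fail*.

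The labels of the passing checks of a task are nondecreasing in time. A decrease would require the delay to drop by more than $8mb_h-4b_h\ge4mb_h$, which exceeds the total WCET of the task.

**Lemma 6.** At most $HNR|U|/4$ checks fail.

*Proof.* Consider a failed check of scale $h$. By (2), $y$ increases by more than $p$ during at most $Lb_h/p\le Z/3$ of its combs.

Take any other comb of this check. Let $x$ be its site and $d$ the delay at the start of its first probe. The comb has total WCET at most $p$, so all delays in it lie in $[d-p,d+p]$.

Let $j=\lfloor d/p\rfloor$. Since $|d|\le Lb_h$ and $p$ divides $Lb_h$, we have $|jp|\le Lb_h$. Since the check fails, $|jp-\delta_h(a)|\ge2b_h-p\ge b_h$ for all $a\in\Sigma_u$. So $j$ satisfies (1), and the corresponding probe executes within $[x-p,x+3p]$.

A failed check thus executes at least $Z/2$ probes in the $Z$ intervals $[x-p,x+3p]$ of its group. These intervals have total capacity $4spZ$, so at most $8sp$ checks fail per group. There are at most $2R|U|m_0/k$ groups. The total is at most $16sm_0NR|U|=HNR|U|/4$. ∎

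**Lemma 7.** If $\phi$ is unsatisfiable, more than $R|U|/4$ checks fail in every copy.

*Proof.* Call a task *clean* in a round if all its checks in that round pass with the same label. A task without checks is clean with an arbitrary label.

Suppose that at least half of the tasks of a copy are clean in some round. By Observation 4, their labels realize a clash. Consider its stage in that round, and let $x$ be the work site of the copy. The main segment of $u_i$ lies between two checks that pass with label $a_i$, and each check has total WCET at most $b_h$. So the segment starts with delay above $\delta_h(a_i)-3b_h$ and ends with delay below $\delta_h(a_i)+3b_h$.

All $k$ main segments therefore execute within $[x-3b_h,x+4b_h]$. They require $8sb_h$ units of work, but only $7sb_h$ are available, a contradiction.

Hence more than $R|U|/2$ pairs of a task and a round are not clean. Labels are nondecreasing, so changes of label account for at most $Q|U|=R|U|/4$ of these pairs. Each remaining pair contains a failed check. ∎

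**Theorem 8.** There is a constant $c>0$ such that the following hold for frame-based task sets without jitter whose integer parameters are written in unary.

1. For every constant $s\ge1$, it is NP-hard to distinguish 1-feasible task sets from task sets that are not $s$-feasible. For every sufficiently large constant $M$, this holds with at most $M$ segments per task and $s=c\log\log M/\log\log\log M$.
2. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log\log n)})$, no randomized polynomial-time algorithm has speedup factor $c\log\log T/\log\log\log T$.

*Proof.* If $\phi$ is satisfiable, Lemma 5 applies. Otherwise, a feasible schedule at speed $s$ would make Lemmas 6 and 7 contradict each other, because there are $HN$ copies.

Multiply all times by $\nu$ to make them integers. Let $M(s)=A^{2H+3}$ be the bound on the number of segments. Since $\log A=k^{O(1)}$ and $H=k^{O(k)}$, we have $\log\log M(s)=O(s\log 2s)$. The period and the size of the task set are $(|U|M(s))^{O(1)}$. This proves the first statement.

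For the second statement, let $s=\lfloor c'\log\log n/\log\log\log n\rfloor$, with $c'$ so small that $M(s)\le n$. Both the running time of the reduction and $T$ are then at most $n^{O(\log\log\log n)}$. Hence $\log\log T=O(\log\log n)$, and for small $c$ the stated factor is at most $s$. An algorithm with that factor would decide whether $\phi$ is satisfiable. ∎

## V. Constructing a Nominal Schedule with Poly-Log-Log Speedup

We round a fractional schedule. Sampling one execution pattern per job causes occasional overloads, and a faster processor gives each job some slack to resolve them. Section IV shows that this slack must be used sparingly, since the load displaced at many time scales can add up. We therefore proceed in three steps.

- **Step 1** selects one pattern per job and marks the few parts that need a large displacement.
- **Step 2** spreads the marked parts by random delays.
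- **Step 3** removes the remaining overloads by local waiting.

In this section, $H$ is the larger of $\lceil\log_2T\rceil$ and a sufficiently large absolute constant. Let $G$ be the least odd integer with $G\ge H^3$, and let
$$K=\lceil110\log_2G\rceil=O(\log\log T).$$
*Efficiently* means in expected time polynomial in $T$ and the input size.

A *slot* is an interval $[t,t+1)$ with $t\in\mathbb Z$. A *$g$-window* consists of $G^g$ consecutive slots. A *$g$-cell* is a $g$-window that starts at a multiple of $G^g$.

### A. Candidates and Rounding

We use two Chernoff bounds. A sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. It exceeds any $y\ge6\mu$ with probability at most $2^{-y}$.

Split every segment into *operations* of unit WCET. We may assume that there are at most $T$ operations in the hyperperiod, since otherwise the task set is not 1-feasible. A *trajectory* of a job assigns integer start times $t_1<t_2<\cdots$ to its operations. These times must respect the maximum jitter, the maximum suspensions and the deadline at speed 1.

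**Lemma 9.** We can efficiently either certify that the task set is not 1-feasible, or find $G$ trajectories for each job, called its *candidates*, such that every slot is used by at most $2G$ candidates in total.

*Proof.* Suppose that there is a feasible nominal schedule at speed 1. Round down the release and finishing time of every segment. This preserves the integer suspension times.

For integers $x\le y$, the segments whose rounded intervals lie in $[x,y]$ have integer total WCET below $y+1-x$, hence at most $y-x$. So EDF executes all segments within their rounded intervals [21], and it switches only at integer times. This gives one trajectory per job, with no slot used twice.

The trajectories of a job are the source–sink paths of an acyclic graph on the pairs (operation, slot). Consider the linear program that sends one unit of flow for each job and at most one unit in total through each slot. If it is infeasible, the task set is not 1-feasible.

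Otherwise, draw $G$ independent paths from the flow of each job. A slot is used more than $2G$ times with probability at most $e^{-G/3}$. Repeat until this happens for no slot. ∎

We also use the algorithmic Lovász Local Lemma. For an event $E$, let $\Gamma(E)$ be the set of other bad events that share a variable with it. Suppose that some $x\in(0,1)$ satisfies $\Pr[B]\le x(1-x)^{|\Gamma(B)|}$ for every bad event $B$. The Moser–Tardos algorithm [22] then finds an assignment that avoids all bad events, resampling each at most $x/(1-x)$ times in expectation. By [23, Theorem 2.2], any event $E$ holds for its output with probability at most $\Pr[E](1-x)^{-|\Gamma(E)|}$.

**Lemma 10.** Consider independent finite random variables and bad events, each of probability at most $2^{-K}$. Suppose that each event depends on at most $G^{50}$ variables and each variable affects at most $G^{50}$ events. Then the Moser–Tardos algorithm applies.

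Moreover, let $Y_i\in[0,1]$ be functions of disjoint sets of at most $G^7$ variables each, with $\sum_i\mathbb E[Y_i]\le\mu$ under the original distribution. For every $\theta>0$, the output satisfies
$$\Pr\Big[\sum_iY_i\ge y\Big]\le e^{(1+2/G)\theta\mu}\,(1+\theta)^{-y}. \tag{3}$$

*Proof.* Take $x=G^{-108}/2$. Then $x(1-x)^{G^{100}}\ge x/2\ge2^{-K}$, so the algorithm applies.

In the output, the probability of any assignment to $j$ variables grows by a factor of at most $(1-x)^{-jG^{50}}\le(1+G^{-8})^j$. So the expectation of a product of $r$ distinct $Y_i$ grows by a factor of at most $(1+2/G)^r$. Expanding the product gives
$$\mathbb E\prod_i(1+\theta Y_i)\le e^{(1+2/G)\theta\mu}$$
for the output. Now use $(1+\theta)^{Y_i}\le1+\theta Y_i$ and Markov's inequality. ∎

### B. Runs and Their Slack

Let $n_0=1$ and $n_g=4HG^g$ for $g\ge1$. The *height* of a job with $n$ operations is the largest $g$ with $n_g\le n$. Let $g^*$ be the largest height, so $G^{g^*}\le T$ and $g^*\le H$.

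For each job, fix nested partitions of its operations, one for each *level* $g$ from 0 to its height. The parts at level $g$ are called *$g$-runs*. Each consists of at least $n_g$ and fewer than $2n_g$ consecutive operations.

In a trajectory, the *span* of a run is the difference between its last and first start time. Runs of one level occupy disjoint time intervals. So an interval of length $2\ell$ meets at most three of them that have span above $\ell$, which gives the following.

**Observation 11.** An interval of length at most $2\ell$ contains at most $6n_g$ operations of one trajectory that belong to $g$-runs of span above $\ell$.

Extra speed gives every run some slack. To *use* a $g$-run with $g\ge1$ and $n$ operations means to add
$$x_i-2G^g\,\frac{i-1}{n},\qquad\text{where } 0\le x_1\le\dots\le x_n\le2G^g, \tag{4}$$
to the start time of its $i$-th operation. We call $x_i$ the *wait* and the subtracted term the *advance*. The terms of nested used runs are added.

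**Lemma 12.** Take one trajectory per job, and use any set of runs with any waits satisfying (4). The distance between two operations of a job shrinks by a factor of at most two. If every slot contains at most $B$ of the new start times, we obtain a feasible nominal schedule at speed $4B$.

*Proof.* We have $2G^g/n\le1/(2H)$. So the term (4) is nonnegative at the first operation of a run and at most $1/(2H)$ at the last. It drops by at most $1/(2H)$ from one operation to the next. This remains true across the boundaries of runs if unused runs contribute 0.

Summing over the levels, the total displacements $d_i$ of a job satisfy
$$d_1\ge0,\qquad d_{i+1}\ge d_i-\tfrac12,\qquad d_{\mathrm{last}}\le\tfrac12 .$$
Since $t_{i+1}-t_i\ge1$, the first claim follows.

Execute each operation at rate 2 for half a time unit from its new start time. By the three inequalities, this respects all releases, suspensions and deadlines. At most $2B$ operations are in progress at any time. A processor of speed $4B$ can therefore serialize the work between consecutive start and end points. ∎

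### C. Step 1: Selecting the Trajectories

**Definition 13.** In a candidate, the *rank* of an operation is the largest $g$ such that its $g$-run exists and has span at most $G^{g+1}$. That run is a *block* of rank $g$. The $(g+2)$-run containing the block, if it exists, is its *carrier*. An operation is *thin at level $g$* if $g\ge21$ and its $(g-20)$-run has span above $G^g$.

The blocks partition the operations of a candidate. We need four counting facts.

- **(F1)** A block of rank $g$ meets at most $G+1$ $g$-cells.
- **(F2)** A $g$-cell is met by at most $5G^2$ blocks of rank $g$, counted over all candidates. Indeed, these blocks lie within $2G+1$ cells and have at least $G^g$ operations each, and every slot is used at most $2G$ times.
- **(F3)** A $(g+2)$-run contains at most $2n_{g+2}/n_g\le G^3$ blocks of rank $g$. Likewise, a candidate has at most $G^3$ blocks without a carrier.
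- **(F4)** An interval of length at most $2G^g$ contains at most $G^{g-19}$ operations of one candidate that are thin at level $g$. This follows from Observation 11.

**Definition 14.** Suppose that one candidate is selected for each job. A block $B$ of rank $g$ that has a carrier is *rejected* if some $g$-cell met by $B$ contains more than $KG^g$ operations from rank-$g$ blocks of other jobs whose carriers have at least the span of the carrier of $B$. The carrier of a rejected block is *marked*.

The comparison of spans is essential. It ensures that a single job can affect the marking of only a few runs near any given time, which yields the concentration needed for (P2) below.

**Lemma 15.** We can efficiently select one candidate per job so that every $g$-window $W$ with $g\le g^*$ satisfies the following.

- **(P1)** $W$ contains at most $10KG^g$ operations that have rank at most $g$ and lie in no marked run of level above $g$.
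- **(P2)** $W$ contains at most $G^{g-1}$ operations that are thin at level $g$ and lie in marked $g$-runs.

*Proof.* Let each job select a candidate uniformly at random. A job puts at most $G^g$ operations into a $g$-cell, and the expected total is at most $2G^g$. Hence
$$\Pr[\text{a given $g$-cell contains more than $KG^g$ operations}]\le2^{-K}. \tag{5}$$

For every $g$ and every $g$-cell, introduce the bad event that the cell contains more than $KG^g$ operations of rank-$g$ blocks without a carrier. By (F2), this event depends on at most $5G^2$ jobs. By (F1) and (F3), a job affects at most $G^4(G+1)$ events. We apply Lemma 10 and fix $g$ and $W$.

*Property (P1).* An operation of rank at most $g-2$ either has a $(g-1)$-run of span above $G^g$, or belongs to a job with fewer than $n_{g-1}$ operations. By Observation 11, a job puts at most $24HG^{g-1}$ such operations into $W$. Their expected number is at most $2G^g$. Apply (3) with $\theta=1$, $\mu=G/(12H)$ and $y=6\mu$. Their number is then at most $12G^g$, except with probability $2^{-\Omega(H^2)}$.

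Now let $j\in\{g-1,g\}$. An operation of rank $j$ that is counted in (P1) lies in a block that is not rejected. A $j$-cell contains at most $KG^j$ operations of rank-$j$ blocks without a carrier.

Among the remaining non-rejected blocks of rank $j$ that meet the cell, take one whose carrier has least span. Its own job has at most $G^j$ operations in the cell. By Definition 14, the blocks of the other jobs have at most $KG^j$.

For each of the two values of $j$, the window $W$ is covered by $j$-cells of total length at most $2G^g$. The total count is therefore at most $(12+4(2K+1))G^g\le10KG^g$.

*Property (P2).* We may assume $g\ge21$. In this part, "block" means a block of rank $g-2$, and "cell" means a $(g-2)$-cell.

An *item* is a $g$-run of any candidate that has an operation in $W$. Let $w_i$ be the number of operations of item $i$ in $W$ that are thin at level $g$. Then $w_i\le G^{g-19}$ by (F4), and $\sum_iw_i\le2G^{g+1}$.

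Let $E_i$ be the event that the candidate of $i$ is selected and $i$ is marked. By (F1), (F3) and (5), $\Pr[E_i]\le G^52^{-K}$ under the original distribution.

A candidate of another job *threatens* $i$ if it has a $g$-run, of span at least that of $i$, in which some block shares a cell with a block of $i$. The event $E_i$ depends only on the job of $i$ and on the jobs that have a threatening candidate. By (F1)–(F3), these are at most $1+G^3(G+1)\cdot5G^2\le G^7$ jobs.

Conversely, fix a candidate and consider the items with span in $[2^h,2^{h+1})$. A $g$-run has span at least $2G^g$, so $2^h>G^g$. These items and the cells they meet thus lie in one interval of length $7\cdot2^h$ around $W$. At most nine $g$-runs of the candidate have span at least $2^h$ and meet this interval.

By (F1)–(F3), each of these nine runs shares cells in the above sense with at most $G^3(G+1)\cdot5G^2$ items. There are at most $H$ values of $h$, so the candidate threatens at most $45HG^5(G+1)\le G^7/2$ items. It also contains at most two items of its own. Hence every job affects fewer than $G^8$ of the events $E_i$.

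Each $E_i$ therefore shares a variable with fewer than $G^{15}$ others. Color the items with $G^{15}$ colors so that events of one color depend on disjoint sets of jobs. Within a color, let $Y_i=w_i\mathbf 1[E_i]/G^{g-19}$. The expected sum is at most $2G^{25}2^{-K}\le1$. By (3) with $\theta=1$, the sum is below $G$, except with probability $e^22^{-G}$. If this holds for all colors, the count in (P2) is at most $G^{15}\cdot G\cdot G^{g-19}\le G^{g-1}$.

There are $O(HT)$ relevant windows, and each fails with probability $2^{-\Omega(H^2)}$. We test both properties and repeat if necessary. ∎

### D. Step 2: Spreading the Marked Runs

Fix the selection of Lemma 15. A maximal marked run is called a *root*. A root properly contains a block, so it is not contained in a block. Thus every block is inside a root or disjoint from all roots, and the operations of a root of level $g$ have rank below $g$.

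**Definition 16.** A *piece* is a run of one of two kinds:

- a block outside the roots;
- a maximal subrun of a root, possibly the root itself, whose level $j$ and span satisfy $\text{span}\le G^{j+20}$.

A subrun of a root that properly contains a piece is an *inner run*.

The pieces partition the operations. The level of a piece is at least the rank of its operations, and a piece of level $j$ has span at most $G^{j+20}$. If an operation lies in a root of level at least $g$ and in a piece of level at most $g-21$, then it is thin at level $g$, by the maximality of pieces.

We use, in the sense of (4), all inner runs and all pieces of level at least 1. An inner $g$-run receives one common wait $\xi G^{g-1}$ for all its operations, where $\xi\in\{0,\dots,G-1\}$. The waits of the pieces are chosen in Step 3.

Let $p_g(o)$ be the start time of operation $o$ after applying all advances and the waits of the inner runs of level above $g$. We call $p_0(o)$ its *base position*. Three properties follow directly from (4):

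- $0\le p_0(o)-p_g(o)<G^g$.
- If all used runs containing $o$ have level at most $g$, then $p_g(o)$ and $p_0(o)$ are within $3G^g$ of the original start time.
- The span of a piece under any $p_g$ is at most its original span.

**Lemma 17.** We can efficiently choose the waits of the inner runs so that the following holds with $\lambda=O(K)$. For every $g\ge0$, every $g$-window contains at most $\lambda G^g$ base positions of pieces of level at most $g$.

*Proof.* Call an operation *active at $g$* if it lies in a root of level at least $g$ and in a piece of level at most $g$. Let
$$\beta_g=20(g^*-g+1)/G\le1,\qquad \lambda_i=100^{21-i}K\quad(0\le i\le21).$$
For $g=g^*,\dots,0$, we establish two bounds for every $g$-window $W$. Among the operations $o$ that are active at $g$ and have $p_g(o)\in W$:

- **(I1)** at most $\beta_gG^g$ lie in pieces of level at most $g-21$;
- **(I2)** for each $0\le i\le20$, at most $\lambda_iG^g$ lie in pieces of level $g-i$.

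*Roots of level exactly $g$.* Under $p_g$, their operations have only been advanced, by at most $3G^g$. Those in $W$ therefore come from four $g$-windows. By (P1), there are at most $40KG^g$ of them. Those counted in (I1) are thin at level $g$, so by (P2) there are at most $4G^{g-1}$ of these.

*Base case ($g=g^*$).* Every active operation lies in a root of level $g^*$, so the preceding bounds suffice.

*Induction step ($g\mapsto g-1$).* An operation that is active at $g-1$ lies either in a root of level $g-1$ or in an inner $g$-run. The first kind was counted above. Operations of the second kind are also active at $g$.

Choose $\xi$ uniformly and independently for each inner $g$-run, and let $W'$ be a $(g-1)$-window. An operation of the second kind has $p_{g-1}(o)\in W'$ with probability $1/G$ if $p_g(o)$ lies in the $g$-window ending with $W'$. Otherwise the probability is 0. So each expected count in $W'$ is at most $1/G$ times the corresponding bound for level $g$.

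Consider a $(g-1)$-cell $J$ and the pieces of level $g-1-i$, where $0\le i\le20$. The expected number of their operations of the second kind in $J$ is at most $\lambda_{i+1}G^{g-1}$. For $i=20$, this follows from (I1). By Lemma 12, one run contributes at most $2G^{g-1}$. Introduce the bad event that the count exceeds $6\lambda_{i+1}G^{g-1}$. Its probability is at most $2^{-3\lambda_{i+1}}\le2^{-K}$.

An inner $g$-run contains at most $G^{22}$ pieces of level at least $g-21$. Each has span at most $G^{g+19}$, so it can reach at most $G^{21}$ cells $J$. Thus the run affects at most $G^{43}$ events.

Conversely, a run that affects the event for $J$ and $i$ has an entire piece of level $g-1-i$ within distance $2G^{g+19}$ of $J$ under $p_g$. This piece has at least $G^{g-21}$ operations. By the bounds for level $g$, there are at most $5\lambda_0G^{40}\le G^{41}$ such runs.

Lemma 10 therefore applies, and we avoid all bad events. A window meets at most two cells, and $12\lambda_{i+1}+40K\le\lambda_i$. This proves (I2) for $g-1$.

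The operations counted in (I1) for $g-1$ are thin at level $g-1$. By Lemma 12, those that one run places in $W'$ come from an interval of length at most $2G^{g-1}$. By (F4), there are at most $G^{g-20}$ of them. Divide the counts by this number and apply (3) with
$$\theta=1/G,\qquad \mu=\beta_gG^{19},\qquad y=\mu+16G^{18}.$$
Since $\ln(1+\theta)\ge\theta-\theta^2$, the right side of (3) is at most $\exp(-G^{17})$. So with high probability, every $W'$ receives at most $(\beta_g+16/G)G^{g-1}$ such operations. We test this and repeat the step if necessary. The roots of level $g-1$ add at most $(4/G)G^{g-1}$, which proves (I1) for $g-1$.

*Conclusion.* Let $g\le g^*$, and consider the operations counted in the lemma for a $g$-window $W$. Those in roots of level at least $g$ are active at $g$, and their positions $p_g$ lie in two $g$-windows. By (I1) and (I2), there are $O(K)G^g$ of them.

All others are of the kind counted in (P1) and have moved by at most $3G^g$. There are at most $70KG^g$ of them. For $g>g^*$, split $W$ into $g^*$-windows. ∎

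### E. Step 3: Inserting the Pieces

A piece of level $g$ has span at most $G^{g+20}$ and may wait for $2G^g$ time units. It can therefore wait through every overloaded slot that it meets, provided that such slots are rare. We must arrange this without concentrating its operations elsewhere.

Let $P$ be a piece of level $g\ge1$. Its *range* extends from the slot of its first base position to $2G^g$ slots after that of its last. For a slot $t$, let $q_P(t)$ be $G^{-g}$ times the number of base positions of $P$ in the $g$-cell of $t$ and the two preceding $g$-cells.

**Lemma 18.** Suppose that finitely many slots are declared *full*, at most $G^g$ of them in the range of $P$. We can efficiently find $G^g$ wait vectors for $P$ that satisfy (4) and avoid all full slots. A uniformly random one of them uses slot $t$ with probability at most $q_P(t)$.

*Proof.* Let $m=G^g$, and let $z_1<\dots<z_n$ be the base positions of $P$. Set $x_{c,0}=0$ and $x_{0,i}=-1$. For $1\le c\le m$ and $1\le i\le n$, let $x_{c,i}$ be the least integer such that
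$$x_{c,i}\ge\max\{x_{c,i-1},\,x_{c-1,i}+1\}$$
and $z_i+x_{c,i}$ is not in a full slot. The $c$-th wait vector is $(x_{c,1},\dots,x_{c,n})$.

Trace the maxima back from $(m,n)$ to $(1,1)$, and read the resulting walk forwards. The wait $x$ rises from 0 in unit steps, and the position $z_i+x$ never decreases. Each unit step either increases $c$ or leaves a full slot. The former happens at most $m-1$ times, and no slot is left twice.

If the wait reached $2m$, the walk would have left at least $m+1$ full slots in the range of $P$. Hence all waits are below $2m$.

For fixed $i$, the integers $x_{c,i}$ are distinct. So operation $i$ falls into slot $t$ for at most one $c$, and only if $z_i$ is counted in $q_P(t)$. ∎

**Lemma 19.** We can efficiently choose the waits of the pieces so that every slot contains $O(\lambda\log G)$ start times.

*Proof.* By Lemma 17, the pieces of level 0 contribute at most $\lambda$ start times per slot.

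For the other pieces, we use two systems of cells: the original one and its translate by $(G^{g^*+21}-1)/2$. Since $G$ is odd, the translate is offset by $(G^j-1)/2$ at every level $j\le g^*+21$. So the range of a piece of level $g$ lies in a single $(g+21)$-cell of at least one system.

Divide the pieces into 42 classes according to this system and their level modulo 21. We treat each class separately, with cells and $q_P$ referring to its system.

The *load* of a slot is the number of inserted pieces of the class that use it. Let
$$\theta=\frac1{36\lambda},\qquad\psi(t)=(1+\theta)^{\mathrm{load}(t)}.$$
Let $B=O(\lambda\log G)$ be the least integer with $(1+\theta)^B\ge2G^{21}$. A slot is full if its load is $B$.

Let $a_g=\sum_Pq_P$, summed over the pieces of level $g$ in the class, and let $A_g=\sum_{j\le g}a_j$. Consider a $g$-cell $I$. Only base positions in $I$ and the two preceding $g$-cells contribute to $\sum_{t\in I}A_g(t)$, and each contributes at most 3. Lemma 17 gives
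$$\sum_{t\in I}A_g(t)\le9\lambda|I|. \tag{6}$$
Since $a_g$ is constant on $I$, it also follows that $\theta a_g\le1/4$.

We insert the pieces in order of increasing level. We show that after level $g$, every $(g+21)$-cell $Q$ satisfies
$$\sum_{t\in Q}\psi(t)\le|Q|+4\theta\sum_{t\in Q}A_g(t)\le2|Q|. \tag{7}$$
The second inequality follows from (6).

Before level $g$ is inserted, every $g$-cell $I$ satisfies (7) with $A_{g-1}$ in place of $A_g$. This is trivial for the lowest level of the class. For later levels it is the induction hypothesis, because the preceding level is $g-21$.

Fix $Q$, and define
$$\Phi=\sum_{t\in Q}\psi(t)\prod_P\bigl(1+\theta q_P(t)\bigr),$$
where $P$ ranges over the uninserted pieces of level $g$ in the class whose range lies in $Q$. Initially the product is at most $e^{\theta a_g(t)}\le1+2\theta a_g(t)$, and this bound is constant on each $g$-cell $I$. The contribution of $I$ to $\Phi$ is thus at most
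$$|I|+4\theta\sum_{t\in I}A_{g-1}(t)+2\theta a_g\cdot2|I|=|I|+4\theta\sum_{t\in I}A_g(t).$$
So $\Phi$ is initially at most the middle expression of (7).

As long as this remains true, $Q$ has at most $2|Q|/(2G^{21})=G^g$ full slots, and Lemma 18 applies to the next piece $P$. A random wait vector from that lemma multiplies $\psi(t)$ by at most $1+\theta q_P(t)$ in expectation. This is exactly the factor that leaves the product when $P$ is inserted.

Hence some wait vector does not increase $\Phi$, and we choose it. When all pieces of level $g$ are inserted, (7) holds.

No load ever exceeds $B$. By Lemma 12, a piece has at most two operations in a slot. Every slot therefore contains at most $\lambda+84B$ start times. ∎

**Theorem 20.** Consider synchronous periodic segmented self-suspending tasks with constrained deadlines, release jitter, integer parameters and hyperperiod $T\ge16$. A randomized algorithm, in expected time polynomial in $T$ and the input size, either certifies that the task set is not 1-feasible or returns a feasible nominal schedule at speed $O((\log\log T)^2)$.

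*Proof.* Apply Lemmas 9, 15, 17 and 19 in this order. Every slot then contains $O(K\log G)=O((\log\log T)^2)$ start times. Lemma 12 gives the schedule. ∎

## VI. Application to the Treatment of Timing Anomalies

Theorem 20 can serve as the first step of the method of [1], and Lemma 2 provides the second.

**Corollary 21.** For every 1-feasible task set as in Theorem 20, we can efficiently compute a priority order on the segments of one hyperperiod with the following property. At speed $O((\log\log T)^2)$, work-conserving preemptive scheduling with this order meets all deadlines, for all execution times, suspension times and jitters within their bounds.

The run-time mechanism is the priority table of [1]. Randomness is used only offline, and it affects the running time but not the validity of the result.

The linear program in Lemma 9 also gives a deterministic test. If the program is infeasible, the task set is not 1-feasible. If it is feasible, the task set is $O((\log\log T)^2)$-feasible.

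In the other direction, Theorem 8 applies to every efficient way of choosing the nominal schedule. This includes simulating EDF or RM, trying polynomially many heuristics, and assigning segment deadlines by linear programming. Unless P = NP, no deterministic polynomial-time method has a constant speedup factor, even for frame-based tasks. The same holds for polynomial-time sufficient schedulability tests, because the negative instances of the reduction have no feasible schedule at all.

## VII. Conclusion and Future Work

Once timing anomalies are treated at run time, scheduling periodic segmented self-suspending tasks reduces to constructing a nominal schedule. We showed that achieving any constant speedup factor for this problem is NP-hard. We also showed that the factor $O((\log\log T)^2)$ is achievable in expected time polynomial in the hyperperiod. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log\log n)})$, this factor cannot be improved to $o(\log\log T/\log\log\log T)$.

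Three limitations remain. The exact order between the two bounds is open. The algorithm is polynomial in the value of $T$, which may be exponential in the input size. Finally, its constants are far too large for direct use, so it remains to be seen whether simpler roundings of the same linear program work well in practice.
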